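# Unknown Metric $k$-Server Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive algorithms for the $k$-server problem are told the metric in advance. Levy, Touitou and Rosenberg removed the corresponding assumption from weighted paging and proposed doing so for other online problems. We consider $k$ servers on $n$ points whose distances are unknown, where a move reveals only its own random cost. We show that the servers can be competitive without learning most of the distances. On Euclidean metrics we keep the known-metric ratio up to a factor $1+\varepsilon$, and on arbitrary metrics up to a factor $O(\log n)$. In both cases the additive term is $\tilde O(\min\{k^2n,n^2\})$ and does not grow with the number of requests. No ratio, however large, permits a smaller additive term, up to logarithmic factors. For fixed $k$ and arbitrary metrics, the best additive term at ratio $\rho$ is $n^{1+\Theta(1/\rho)}$, again up to logarithmic factors.

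## 1 Introduction

In the $k$-server problem, requests arrive one at a time at the points of a metric space, and one of $k$ servers must be moved to each request. The goal is to travel not much farther than an offline solution that knows all the requests. The problem contains paging and rent-or-buy decisions as special cases. Its algorithms are uncertain about the future, but they know what every move costs.

We study the version in which the costs are uncertain too. A move has a random cost whose mean is the unknown distance, and this cost is seen only after the move. One could measure all pairs before starting, at a cost of order $n^2$. The question is whether this is necessary. The difficulty lies in overestimated distances. An algorithm has no reason to try a move that it believes to be expensive, while the offline solution may use that one shortcut forever.

Our starting point is the approach of Shah and Rajkumar [1] to ski rental with an unknown buy cost. They combine experts on the cost into one estimate, pass it to a competitive algorithm that tolerates small errors, and bound the number of rounds in which the estimate is not good enough. We do the same with an entire metric in place of the buy cost, and with short descriptions of metrics as the experts. In [1] the true cost is revealed after every round. Here it is not, and our main tool is an *audit* that finds a harmful error among the $n^2$ distances with about $k^2$ measurements.

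Let $c$ be a ratio achievable for known metrics. Our results are as follows.

- Given $M$ experts, one of which is correct up to a factor $\alpha$, we obtain ratio $(1+\varepsilon)\alpha c$ with additive term $\tilde O(\alpha k^2\log M)$.
- Without advice, we obtain ratio $(1+\varepsilon)(2t-1)c$ with additive term $\tilde O(k^2n^{1+1/t})$ on every metric. On Euclidean metrics of any dimension we obtain ratio $(1+\varepsilon)c$ with additive term $\tilde O(k^2n)$.
- Every ratio $\rho$ requires an additive term $\Omega(\min\{k^2n,n^2\})$, even on Euclidean metrics. On arbitrary metrics with $k^2\le n$, it requires $\Omega\big(k^2n(n/k^2)^{\Omega(1/\rho)}\big)$.

As an example, consider a few vehicles serving many sites, with travel times that are learned only by driving. The total price of not knowing the travel times is nearly linear in the number of sites, although the number of routes is quadratic.

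## 2 Related Work

The closest work is that of Levy, Touitou and Rosenberg [2]. For weighted paging with sampled weights and $T$ requests, they obtain cost $O(\log k)\,OPT+\tilde O(\sqrt{nT})$, and they suggest treating other problems with sampled costs. Paging has one unknown number per point, so the question of learning fewer than $n^2$ distances does not arise there. The $k$-server formulation is ours, and we know of no earlier bound for it. Work on metric problems with predictions, such as [3], assumes a known metric.

For known metrics, the work function algorithm has ratio $2k-1$ [4], and randomization gives $O(\log^2k\log n)$ [5]. A recent preprint obtains $O(\log^2 k)$ [6], matching the lower bound of [7]. We use a known-metric algorithm only as a black box.

Several ingredients are borrowed. These are the halving algorithm [8], the flow formulation of offline $k$-server [9], estimation by a stopping rule [10], and restarting when the optimum reaches a threshold [11]. The analysis of the audit uses the delete-and-repair argument of monotonicity testing [12] and the Hardy–Littlewood maximal inequality. The exponent $1+1/t$ comes from spanners [13], and our lower bound is related to the girth arguments for distance oracles [14].

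## 3 Preliminaries

**$k$-Server Problem** : Let $X$ be a set of $n$ points, with $2\le k<n$. All metrics take values in $(0,1]$ on distinct points. A *chain* $P$ is a possibly empty subsequence of the requests. Its length $\sigma(P)$ in a metric $\sigma$ is the sum of the distances between its consecutive requests. We write $\mathrm{opt}_\sigma$ for the least total length of $k$ chains that partition the requests. This is the offline optimum with a free choice of starting positions.

**Competitive Ratio** : Fix $c\ge1$ such that every known metric on $X$ has a randomized algorithm that is $c$-competitive, with some additive constant, against an oblivious adversary. By [5] we may take $c=O(\log^2k\log n)$. The additive constant can be normalized. For every metric $\sigma$ and every starting configuration, there is an algorithm $\mathcal A_\sigma$ with
$$\mathbf E[\text{cost of }\mathcal A_\sigma]\le c\cdot\mathrm{opt}_\sigma+2ck. \tag{1}$$
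The Appendix gives the short minimax proof.

**Short Descriptions of Metrics** : We use two known results.

- For every integer $t\ge1$, every $n$-point metric has a spanner with $O(n^{1+1/t})$ edges whose shortest paths stretch distances by at most $2t-1$. A graph with no cycle of length at most $2t$ has $O(n^{1+1/t})$ edges [13].
- Every $n$-point Euclidean metric with distances in $[1,\Phi]$ can be recovered, up to factors $1\pm\varepsilon$, from $O(\varepsilon^{-2}n\log n+n\log\log\Phi)$ bits [15].

## 4 Problem Setting

### 4.1 Unknown Metric Setup

An adversary fixes a metric $d$, a sequence of $T$ requests, and for each pair $e$ a distribution on $[0,1]$ with mean $d(e)$. The learner knows $X$ and $k$. Moving a server along $e$ costs an independent draw from this distribution, which the learner then observes. The learner may make any finite number of moves between requests, and it pays for all of them. Its total cost is $ALG$, and $OPT=\mathrm{opt}_d$.

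### 4.2 Distance Expert Predictions

An expert is a function $\mu$ from pairs to $(0,1]$. It is *$\alpha$-accurate* if $d\le\mu\le\alpha d$. The learner has a finite or countable set of experts, with prior weights of sum at most $1$. If no advice is available, it builds the experts itself (Corollary 1).

### 4.3 Regret

The regret at ratio $\rho$ is the additive term
$$R_T(\rho)=\mathbf E[ALG]-\rho\cdot OPT.$$
Fix $\varepsilon\in(0,1/20]$ and put $\gamma=1+\varepsilon$. The notation $\tilde O$ hides factors polynomial in $c$, $1/\varepsilon$, $\log n$ and $\log\log(4/d_{\min})$, where $d_{\min}$ is the least distance. It hides no dependence on $T$.

| Symbol | Description |
|---|---|
| $d,\ \hat d$ | True and measured distances |
| $w,\ \sigma$ | Current prices and their shortest-path metric |
| $h$ | Budget of one measurement |
| $B=kh/\varepsilon$ | Value of $\mathrm{opt}_\sigma$ at which a block ends |
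| $q$ | Audit distribution of a block |

## 5 Algorithm

We describe two subroutines, one that measures a pair and one that chooses which pairs to measure. We then combine them.

### 5.1 Measuring a Pair

To measure $e$, bring a server to one endpoint and move it back and forth until these traversals have cost at least $h$. Then return it to where it was. If there were $\nu$ traversals, set $\hat d(e)=h/\nu\le1$. For $h\ge3$ the whole operation costs at most $h+3\le2h$.

The result is stored, so no pair is measured twice. We may therefore regard the entire table $\hat d$ as drawn in advance, independently of all other randomness. Define
$$D=\max\Big\{\gamma,\ \max_e \frac{\hat d(e)}{d(e)},\ \max_e \frac{d(e)}{\hat d(e)}\Big\}.$$

**Theorem 1.** *For $h=\lceil C\varepsilon^{-2}\ln(n/\varepsilon)\rceil$, with $C$ a sufficiently large absolute constant, $\mathbf E[D^6\,\mathbf 1\{D>\gamma\}]\le\varepsilon/n^2$.*

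The proof is in the Appendix. We use this $h$ from now on.

### 5.2 Auditing a Block

Consider a block of requests $r_1,\dots,r_\ell$ and a known metric $\sigma$ with $G=\mathrm{opt}_\sigma>0$. We first give each request a prize that reflects its share of the optimum.

**Theorem 2.** *There are prizes $y_j\ge0$, with sum $Y$, and a number $\pi\in[0,G]$ such that $Y=G+k\pi$ and*
$$\sigma(P)\ge\sum_{j\in P}y_j-\pi\quad\text{for every chain }P. \tag{2}$$
*In particular, $Y\le2kG$.*

*Proof.* For real $z\ge1$, let $f(z)$ be the minimum of $\sum_Px_P\sigma(P)$ subject to $x\ge0$, $\sum_Px_P=z$, and $\sum_{P\ni j}x_P=1$ for every $j$. This is the path form of a minimum-cost flow of value $z$ in an acyclic network, with exactly one unit passing through each request. By flow integrality, $f(k)=G$ and $f$ is linear on $[k,k+1]$.

The dual maximizes $Y-z\pi$ subject to (2). Take an optimal dual solution for $z=k+\frac12$. The line $Y-z\pi$ lies below $f$ and meets it at $k+\frac12$, so it equals $f$ on $[k,k+1]$. Hence $Y-k\pi=G$ and $\pi=f(k)-f(k+1)\le G$. The empty chain gives $\pi\ge0$.

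Raising a negative prize to zero preserves (2), because skipping a request does not lengthen a chain. It would also increase the objective, so no prize is negative. ∎

Suppose the block was served by a sequence of *steps*, each moving one server, of total $\sigma$-length $L$. Then $L\ge G$. Put $\kappa=kG/L\le k$. List the steps and the served requests in time order, and call them *events*. A *run* is a sequence of consecutive events.

> **Algorithm 1: Audit distribution**
>
> 1. Give request $j$ duration $y_j$. Give a step from $v$ to $v'$ duration $\kappa\sigma(v,v')$ and label $v$.
> 2. Let $m_j(v)$ be the largest fraction of duration labelled $v$ in a run of positive duration that ends with request $j$. Let it be $0$ if there is no such run.
> 3. Put $\varphi_j(v)=m_j(v)+\frac1k\mathbf 1\{v\text{ holds a server when }j\text{ is served}\}$.
> 4. Draw $(j,v)$ with probability proportional to $y_j\varphi_j(v)$ and output $\{r_j,v\}$.

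Call the output distribution $q$. An output with $v=r_j$ is ignored. The next theorem says that if the true optimum is much smaller than $G$, then either the steps taken were underpriced or $q$ is likely to expose a shortcut.

**Theorem 3.** *Let $d$ be any metric and let $a,b\ge1$. Let $V$ be the set of pairs with $\sigma(e)>b\,d(e)$. Let $U$ be the total $d$-length of the steps with $d(e)>a\,\sigma(e)$. Then, on this block,*
$$(1-5\varepsilon)G\le b\cdot\mathrm{opt}_d+bkU+\frac{(4+\ln n)\,ab\,k^2L}{\varepsilon^2}\,q(V).$$

*Proof.* The steps have total duration $kG$, so all events together have duration at most $3kG$.

*The normalizing constant.* Let $W=\sum_{j,v}y_j\varphi_j(v)$, and let $Z_v$ be the total duration labelled $v$. Fix $v$ and $x>0$. Take the last request with $m_j(v)>x$ together with a run that witnesses this, and repeat on the events before that run. This gives disjoint runs that cover all such requests and have total duration at most $Z_v/x$. Therefore
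$$\sum_jy_jm_j(v)\le\int_0^1\min\{Y,Z_v/x\}\,dx\le\frac Yn+Z_v\ln n.$$
Summing over $v$ and adding the second term of $\varphi_j$ gives
$$W\le2Y+kG\ln n\le(4+\ln n)kG.$$

*Deleting requests.* Put $\theta=\kappa\varepsilon^2/(abk^2)\le1/k$. Delete request $j$ if
$$\sum_{v:\ \{r_j,v\}\in V}\varphi_j(v)\ge\theta.$$
The total deleted prize $Y'$ satisfies
$$Y'\le\frac{Wq(V)}\theta\le\frac{(4+\ln n)\,ab\,k^2L}{\varepsilon^2}\,q(V). \tag{3}$$
Take $k$ chains that are optimal for $d$ and remove the deleted requests. Call the results $P_1,\dots,P_k$. Their total $d$-length is at most $\mathrm{opt}_d$, and by (2),
$$\sum_{i=1}^k\sigma(P_i)\ge Y-Y'-k\pi=G-Y'. \tag{4}$$

*One link of a chain.* Let $i<j$ be consecutive requests on one of these chains, and put $\lambda=\sigma(r_i,r_j)$. Let $I$ be the run of events after request $i$, up to and including request $j$. Write $|I|$ for its duration and $U_I$ for its contribution to $U$. We claim that
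$$(1-2\varepsilon)\lambda\le b\,d(r_i,r_j)+bU_I+\varepsilon|I|/k^2. \tag{5}$$
This is immediate unless $|I|<k^2\lambda/\varepsilon$, so assume that inequality.

Put $\tau=\varepsilon\lambda/(ab)$ and follow the server that served $r_i$ through $I$. Let $S$ be the set of points, including $r_i$, that it occupies while its travelled $\sigma$-length since request $i$ is at most $\tau$. There are two cases.

- The server travels at most $\tau$ during $I$. Then it is in $S$ when $j$ is served, so $\sum_{v\in S}\varphi_j(v)\ge1/k\ge\theta$.
- The server travels more than $\tau$. Then its steps with labels in $S$ have total length more than $\tau$, so $\sum_{v\in S}m_j(v)\ge\kappa\tau/|I|\ge\theta$.

Since $j$ was not deleted, some $v\in S$ satisfies $\sigma(v,r_j)\le b\,d(v,r_j)$. This point also satisfies $\sigma(r_i,v)\le\tau$ and $d(r_i,v)\le a\tau+U_I$. Thus
$$\lambda\le\tau+b\big(a\tau+U_I+d(r_i,r_j)\big)\le2\varepsilon\lambda+bU_I+b\,d(r_i,r_j),$$
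which proves (5).

*Summing the links.* The runs belonging to one chain are disjoint. Summing (5) over all $k$ chains gives
$$(1-2\varepsilon)\sum_{i=1}^k\sigma(P_i)\le b\cdot\mathrm{opt}_d+bkU+3\varepsilon G.$$
Combining this with (3) and (4) proves the theorem. ∎

### 5.3 Unknown Metric $k$-Server Algorithm

The learner has a parameter $\alpha\ge1$. It keeps a set of surviving experts, initially all of them, and a set of corrected pairs, initially empty.

The *price* $w(e)$ of a corrected pair is $\hat d(e)$. The price of any other pair is a weighted median of the surviving predictions, or $1$ if no expert survives. Prices need not satisfy the triangle inequality, so we use their shortest-path metric $\sigma\le w$.

A pair is *too cheap* if $w(e)<\hat d(e)/\gamma$, and *too dear* if $\sigma(e)>\alpha\gamma\,\hat d(e)$.

> **Algorithm 2: Check$(e)$**
>
> Obtain $\hat d(e)$. If $e$ is too cheap or too dear, make a *correction*:
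>
> 1. Mark $e$ as corrected.
> 2. Remove all experts with $\mu(e)\notin[\hat d(e)/\gamma,\ \alpha\gamma\,\hat d(e)]$.
> 3. End the current block immediately.

> **Algorithm 3: Unknown Metric $k$-Server**
>
> Repeat the following block, starting from the first unserved request.
>
> 1. Compute $w$ and $\sigma$. Start $\mathcal A_\sigma$ from the current configuration with fresh randomness.
> 2. Serve requests as $\mathcal A_\sigma$ does, carrying out each move as the steps of a $w$-shortest path. After a step along $e$ with observed cost $x$, run Check$(e)$ with probability $\varepsilon x/h$.
> 3. Once the served requests of the block have $\mathrm{opt}_\sigma\ge B$, call the block *finished*. Check $k$ independent samples from its audit distribution, and end the block.

Every step in line 2 lies on a shortest path, so it satisfies $w(e)=\sigma(e)$. Moves made for measurements are not counted as steps.

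**Theorem 4.** *There are at most $n^2$ corrections. If $D=\gamma$ and some $\alpha$-accurate expert has prior weight $p$, there are at most $\log_2(1/p)$.*

*Proof.* A corrected pair has $\sigma(e)\le w(e)=\hat d(e)$, so it is never corrected again.

If $D=\gamma$, an $\alpha$-accurate expert satisfies $\hat d/\gamma\le\mu\le\alpha\gamma\hat d$ and is never removed. At a correction, the median $w(e)$ lies outside this interval, where we use $w\ge\sigma$ for a pair that is too dear. So each correction removes at least half of the surviving weight, and this weight never falls below $p$. ∎

## 6 Regret Analysis

We now state the guarantee for Algorithm 3.

**Theorem 5.** *Suppose some $\alpha$-accurate expert has prior weight $p$. There is $\rho=(1+O(\varepsilon))\alpha c$ such that, for every request sequence,*
$$R_T(\rho)\le O\!\left(\alpha\,c^2\,k^2\,\varepsilon^{-7}\log^2\frac n\varepsilon\ \log\frac2p\right).$$

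We split the analysis into the cost of the blocks and their number $N$. Condition on the table $\hat d$, and write $\hat{\mathbf E}$ for the conditional expectation. Let $J$ be any sure bound on the number of corrections given this table. Note that $N\le T+J+1$.

**Theorem 6.** $\hat{\mathbf E}[ALG]\le(1+6\varepsilon)D^2cB\,\hat{\mathbf E}[N]+2hJ/\varepsilon.$

*Proof.* When a block starts, the requests it would contain if uninterrupted are already determined. They have $\mathrm{opt}_\sigma\le B+1$. Let $L$ be the $\sigma$-cost of $\mathcal A_\sigma$ on all of these requests. By (1), given the past,
$$\hat{\mathbf E}[L]\le c(B+1)+2ck\le\gamma cB. \tag{6}$$

Let $U^*$ be the total $d$-length, over all blocks, of the steps along pairs that are too cheap. Such a step causes a correction with probability $\varepsilon d(e)/h$. Hence
$$\hat{\mathbf E}[U^*]\le hJ/\varepsilon. \tag{7}$$

Every other step has $d(e)\le D\hat d(e)\le D^2\sigma(e)$. So the steps cost at most $D^2\gamma cB\,\hat{\mathbf E}[N]+hJ/\varepsilon$ in expectation. A check costs at most $2h$, so the checks in line 2 multiply this by at most $1+2\varepsilon$. The checks in line 3 cost at most $2hk=2\varepsilon B$ per block. ∎

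**Theorem 7.**
$$\hat{\mathbf E}[N]\le(1+O(\varepsilon))\frac{\alpha D^2\,OPT}{B}+O\big(\alpha D^4ck\,\varepsilon^{-4}\log n\big)(J+1).$$

*Proof.* Put
$$a=D^2,\qquad b=\alpha D^2,\qquad\eta=\frac{\varepsilon^4}{(4+\ln n)\,abck^2}.$$
We first count four kinds of exceptional blocks.

- *Unfinished blocks.* There are at most $J+1$.
- *Blocks with $L>cB/\varepsilon$.* By (6) and Markov's inequality, their expected number is at most $2\varepsilon\hat{\mathbf E}[N]$.
- *Blocks contributing more than $h/b$ to $U^*$.* By (7), their expected number is at most $bJ/\varepsilon$.
- *Finished blocks in which the pairs that are too dear have $q$-probability at least $\eta$.* The audit of such a block makes a correction with probability at least $1-(1-\eta)^k\ge k\eta/2$. Their expected number is therefore at most $2J/(k\eta)$.

Apply Theorem 3 to any remaining block. A step with $d(e)>a\sigma(e)$ is too cheap, so $U\le h/b$. A pair with $\sigma(e)>b\,d(e)$ is too dear, so $q(V)<\eta$. Each of the last two terms in Theorem 3 is then at most $\varepsilon B$. Since $G\ge B$, the block has
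$$\mathrm{opt}_d\ge(1-7\varepsilon)B/b.$$

Finished blocks are disjoint intervals of requests, so their optima sum to at most $OPT$. Consequently
$$(1-2\varepsilon)\hat{\mathbf E}[N]\le\frac{b\,OPT}{(1-7\varepsilon)B}+J+1+\frac{bJ}\varepsilon+\frac{2J}{k\eta},$$
which is the stated bound. ∎

*Proof of Theorem 5.* Theorems 6 and 7, with $B=kh/\varepsilon$, give
$$\hat{\mathbf E}[ALG]\le(1+O(\varepsilon))D^4\alpha c\,OPT+O\big(\alpha D^6c^2k^2h\,\varepsilon^{-5}\log n\big)(J+1). \tag{8}$$
By Theorem 4 we may take $J=\log_2(1/p)$ when $D=\gamma$, and $J=n^2$ otherwise. Theorem 1 then gives $\mathbf E[D^4]\le\gamma^4+\varepsilon$ and $\mathbf E[D^6(J+1)]=O(\log(2/p))$. Taking expectations in (8) completes the proof. ∎

**Corollary 1.** *Let $1\le t\le\lceil\log_2n\rceil$ be an integer. The following guarantees can be achieved without advice.*

1. *On every metric, ratio $(1+\varepsilon)(2t-1)c$ with regret $\tilde O(k^2n^{1+1/t})$.*
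2. *On every Euclidean metric, ratio $(1+\varepsilon)c$ with regret $\tilde O(k^2n)$.*
3. *On every metric, ratio $(1+\varepsilon)c$ with regret $\tilde O(n^2)$.*

*Proof.* In each part we rescale $\varepsilon$ by a constant.

For part 1, take one expert for each graph on $X$ with edge weights in $\{1,\gamma^{-1},\gamma^{-2},\dots\}$. It predicts the shortest-path distances, truncated at $1$. Encode the graph by a prefix-free list of its edges and exponents. Give a description of $m$ bits the prior weight $2^{-m}$. These weights sum to at most $1$ by Kraft's inequality. A spanner of $d$ with its weights rounded up is $\gamma(2t-1)$-accurate and takes $\tilde O(n^{1+1/t})$ bits. Now apply Theorem 5.

For part 2, let the experts be the descriptions from [15], each with a power of two that gives the scale, again encoded prefix-free. Divide the decoded distances by $1-\varepsilon$ and truncate at $1$. Some expert of $\tilde O(n)$ bits is $(1+O(\varepsilon))$-accurate.

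For part 3, measure every pair and run $\mathcal A_\sigma$ on the shortest-path metric of $\hat d$. Since $d/D\le\sigma\le Dd$, the conditional expected cost is at most $D^2c\,OPT+2Dck+n^2h$. Apply Theorem 1. ∎

Taking $t=\lceil\log_2 n\rceil$ and the better of parts 1 and 3 gives ratio $O(c\log n)$ with regret $\tilde O(\min\{k^2n,n^2\})$.

**Avoiding the enumeration of experts** : Run Algorithm 3 with no experts and $\alpha=2t-1$. No pair is ever too cheap. The corrected pairs with $\hat d(e)\in(\gamma^{-i-1},\gamma^{-i}]$ contain no cycle of length at most $2t$, because the last pair corrected on such a cycle would not have been too dear. So when $D=\gamma$, inequality (8) holds with $J=O(\varepsilon^{-1}n^{1+1/t}\log 2\Phi)$, where $\Phi$ is the aspect ratio of $d$. This gives part 1 with an extra factor $\log2\Phi$. Apart from $\mathcal A_\sigma$, the only optimization problems it solves are shortest paths and minimum-cost flows.

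## 7 Lower Bounds

We show that the factor $k^2$ and the growth of the exponent at small ratios are both necessary.

**Theorem 8.** *Let $\rho\ge1$ and $t=\lceil270\rho\rceil$. Suppose an algorithm has $R_T(\rho)\le R$ on all instances with Bernoulli costs and $d_{\min}\ge t^{-2}$.*

1. *We have $R=\Omega(\min\{k^2n,n^2\})$, even if the guarantee is required only on Euclidean metrics.*
2. *If $k^2\le n$, then $R=\Omega\big(k^2n\,(n/k^2)^{1/(4t+1)}\big)$.*
3. *For every $M\ge n^2$ there is a set of at most $M$ experts such that $R=\Omega(\min\{k^2\log M/\log n,\ k^2n,\ n^2\})$, even if the guarantee is required only when one of them is exact.*

*Proof.* Put $K=\binom{k+1}2\ge3$. For an integer $g\ge1$, put
$$z=\frac{2g}{n-1},\qquad s=\sum_{j=1}^{2t}z^j.$$
We show that $R\ge gK/30$ whenever
$$g=1\qquad\text{or}\qquad k^2z(1+s)^2\le n/16000. \tag{9}$$

*The instance.* Draw independent uniform $(k+1)$-sets $S_1,\dots,S_g$, and a uniform hidden pair $e_i$ in each $S_i$. Let $H$ be the graph formed by the hidden pairs, and set
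$$d(x,y)=\min\{\mathrm{dist}_H(x,y),t\}/t^2.$$
Trial $i$ consists of $4Kt$ rounds, each requesting every point of $S_i$. It includes all moves made after the previous trial's last request is served, up to the service of its own last request.

An offline solution serves $e_i$ with one server and parks the others on $S_i\setminus e_i$. It pays at most $(k+8K)/t\le9K/t$ per trial, so $\rho\cdot OPT\le gK/30$. It remains to show that $\mathbf E[ALG]\ge gK/15$. This is clear if $\Pr[ALG>gK]\ge1/10$, so assume otherwise.

*A coupling.* Fix $i$, and let $H'$ be the graph of the other $g-1$ hidden pairs. The *null execution* has the same requests and the same coins of the algorithm, but uses the metric of $H'$. In both executions, the $j$-th move costs $1$ exactly when a shared uniform variable $\xi_j$ is at most its mean. We then call the move *paid*.

Call two points *near* if their distance in $H'$ is at most $t$. A move *touches* $\{u,v\}$ if one of its endpoints is near $u$ and the other is near $v$. Adding $e_i$ to $H'$ can only lower distances, and only for moves that touch $e_i$. So the two executions agree until the first paid null move that touches $e_i$.

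The hidden pairs are independent and uniform. By a union bound over paths, two fixed distinct points are within distance $2t$ in $H'$ with probability at most
$$\sum_{j=1}^{2t}n^{j-1}\Big(g\Big/\binom n2\Big)^j=\frac sn.$$

We bound the probabilities of four events. The first two are impossible when $g=1$.

- **(a)** *Two points of $S_i$ are within distance $2t$ in $H'$.* The probability is at most $Ks/n\le0.01$, by (9) and $s\le z(1+s)$.

- **(b)** *One of the first $gK+1$ paid null moves before trial $i$ touches $e_i$.* Call a point crowded if its ball of radius $2t$ in $H'$ has more than $20(1+s)$ points. By Markov's inequality, $e_i$ has a crowded endpoint with probability at most $0.1$. If $x$ is near an uncrowded point $u$, then all points near $x$ lie in the ball of $u$. So a move touches at most $400(1+s)^2$ pairs of uncrowded points. The pair $e_i$ is independent of $H'$ and of the null execution before trial $i$. Hence the probability is at most
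$$0.1+400(1+s)^2(gK+1)\Big/\binom n2\le0.15.$$

- **(c)** *Event (a) fails, and trial $i$ has fewer than $K$ paid null moves.* In each round some server visits two points of $S_i$, so the null moves of the trial have total mean at least $4K$. The process $2^{-\text{cost}}e^{\text{total mean}/2}$ is a supermartingale. The probability is therefore at most $2^Ke^{-2K}\le0.02$.

- **(d)** *Event (a) fails, and one of the first $\lceil K/3\rceil$ paid null moves of trial $i$ touches $e_i$.* When (a) fails, each move touches at most one pair of $S_i$. Given $S_i$, $H'$ and the null execution, $e_i$ is uniform among these pairs. The probability is at most $\lceil K/3\rceil/K\le1/2$.

With probability at least $1/5$, none of these events occurs and $ALG\le gK$. In that case the executions agree up to trial $i$. Indeed, as (b) fails, an earlier disagreement would have to follow $gK+1$ common paid moves. They then also share the first $\lceil K/3\rceil$ paid moves of trial $i$. So each trial costs at least $K/15$ in expectation, as required.

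*Part 1.* For a small absolute constant $c_1$, every $g\le\max\{1,c_1\min\{n,n^2/k^2\}\}$ satisfies (9), since $g>1$ then implies $z\le1/2$ and $s\le1$. Take the largest such $g$.

For the Euclidean statement, use distance $1/t^2$ within a component of $H$ and $1/t$ between components. This metric is Euclidean, with one coordinate for each point and one for each component. The proof above applies with "near" and "within distance $2t$" both read as "connected", and with $s=\sum_{j\ge1}z^j\le1$ when $g>1$.

*Part 2.* Put $z_0=(n/(64000k^2))^{1/(4t+1)}$. If $z_0<3$, the claim follows from part 1. Otherwise take $g=\lfloor(n-1)z_0/2\rfloor$. Then $2\le z\le z_0$ and $1+s\le2z^{2t}$, so (9) holds.

*Part 3.* Choose $g$ as in part 1, but at most $\log M/(2\log n)$. The construction has at most $n^{2g}\le M$ possible metrics, and we take them as the experts. ∎

## 8 Conclusion

We determined the additive price of an unknown metric in the $k$-server problem. It is $\tilde\Theta(\min\{k^2n,n^2\})$ at polylogarithmic ratio, and on Euclidean metrics this already holds within a factor $1+\varepsilon$ of the known-metric ratio. For fixed $k$ and $\rho>c$, it is $n^{1+\Theta(1/\rho)}$ up to logarithmic factors.

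Two questions remain. For growing $k$, our upper and lower exponents, $1+O(c/\rho)$ and $1+\Omega(1/\rho)$, differ by the factor $c$. Also, measuring a very short distance takes many cheap moves, and we have not studied a model that limits the number of moves per request.

## Appendix

**Proof of Theorem 1.** Fix a pair at distance $\delta$. Let $Q\in[h,h+1]$ be the total cost of its $\nu$ traversals, and let $Z=\nu\delta/h$ be the ratio of its true to its measured distance.

By convexity, one cost $\xi$ satisfies $\mathbf E[e^{u\xi}]\le\exp(\delta(e^u-1))$ for every real $u$. Optional stopping gives
$$\mathbf E\big[\exp\big(uQ-hZ(e^u-1)\big)\big]\le1.$$
For $x=e^s>1$, taking $u=s$ and $u=-s$ yields
$$\Pr[Z\le1/x]\le e^{-h(s-1+e^{-s})},\qquad \Pr[Z\ge x]\le x\,e^{-h(e^s-1-s)}.$$

For $s\ge\ln\gamma$ we have $e^s-1-s\ge s-1+e^{-s}\ge\varepsilon s/5$. The second inequality holds at $s=\ln\gamma$ and extends to larger $s$ by convexity. A union bound over the pairs gives $\Pr[D>x]\le n^2x^{1-\varepsilon h/5}$ for $x\ge\gamma$. Integrating, for sufficiently large $C$,
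$$\mathbf E[D^6\mathbf 1\{D>\gamma\}]\le2n^2\gamma^{7-\varepsilon h/5}\le\varepsilon/n^2.\qquad∎$$

**Proof of (1).** Fix $\sigma$ and a starting configuration. By assumption, some algorithm $\mathcal A_0$ has expected cost at most $c\cdot\mathrm{opt}_\sigma+\beta$ with $\beta$ finite.

Consider the finite zero-sum game between deterministic online rules from this start and request sequences of length at most $T$, with payoff $\text{cost}-c\cdot\mathrm{opt}_\sigma$. Let $v_T$ be its value. Give $\mathcal A_0$ the concatenation of $m$ independent sequences drawn from the adversary's optimal strategy.

Any two configurations are at distance at most $k$. So on each piece $\mathcal A_0$ pays at least $v_T+c\,\mathbf E[\mathrm{opt}_\sigma(\text{piece})]-k$ in expectation. The optimum of the concatenation is at most the sum of the optima plus $mk$. Hence $\beta\ge m(v_T-k-ck)$ for every $m$, and $v_T\le2ck$.

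Deterministic online rules form a countable product of finite sets, and the payoff on any one sequence depends on finitely many coordinates. By compactness, a subsequence of the optimal mixed strategies converges weakly as $T\to\infty$. Its limit satisfies (1) on every sequence. ∎
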